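# The Age Cost of Correcting Misinformation in Push Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider push gossip in which each hop leaves a packet truthful with a fixed probability $p<1$, and we optimize over protocols. Nodes have unlimited memory, and a true copy may override false ones. Each packet carries one version, chosen without regard to the recipient or to which copies are true. In the fully-connected network with a small constant version rate, we show that the least age at which a fixed fraction of the versions can be delivered truthfully is $(\log n)^{r(p)+o(1)}$. The exponent solves an extremal problem on trees. It satisfies $r(p)\ge 1/p$, with equality when $1/p$ is an integer. The lower bound extends to every finite Markov chain of degradation whose contraction coefficient is below one. In contrast, a network of maximum degree four achieves age $O(\log n)$.

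## I. Introduction

If gossip corrupts information, how much freshness must a network give up to repair it? We study this question for a source that generates versions at rate $\lambda_e$ and pushes them into a network of $n$ nodes. Each node pushes packets to random neighbors at unit rate, and every such hop may turn a true packet into a false one.

Without corruption, forwarding the newest packet works very well. Yates [1] showed that it gives the fully-connected network $K_n$ a logarithmic age of information (AoI). Maranzatto and Michelen [2] determined the order of the AoI for all networks of bounded degree. In a synchronous model on $K_n$, Sanghavi, Hajek, and Massoulié [3] showed that the same rule delivers a constant-rate stream to most nodes with logarithmic delay.

Kaswan and Ulukus [4] introduced mutating packets, with the rule that truth prevails when two copies of one version meet. Maranzatto, Srivastava, and Ulukus [5] modeled degradation by a general Markov chain. They found that when nodes keep the first copy they receive, the truthful fraction of $K_n$ is $p^{\Theta(\log n)}$. They also suggested that the rule of [4] preserves a truthful fraction when the source is slow enough. Accuracy under freshness-based gossip is studied further in [6]. These works analyze a given forwarding rule, so they do not tell us whether buffers, hop counters, or careful scheduling could remove the loss.

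The closest work on protocol design is by Feinerman, Haeupler, and Korman [7], who spread a single bit by noisy push gossip in $O(\log n)$ rounds. That bit uses order $n\log n$ messages, whereas a constant-rate stream can afford only $O(n)$ messages per version. Their lower bound on messages comes from requiring every node to be correct with high probability, and it does not apply when a constant fraction suffices.

We make two contributions, both for the class of protocols defined in Section II. First, we find the exact exponent of the tradeoff on $K_n$. If $\lambda_e$ is below a small constant and $\lambda_e\log n\to\infty$, then the least age at which a fixed fraction of the versions can be delivered truthfully is
$$(\lambda_e\log n)^{r(p)-1+o(1)}\log n .$$
Logarithmic age is possible precisely when $\lambda_e=O(1/\log n)$, which quantifies how slow the source must be. Section III proves the lower bound and Section IV gives the protocol. Second, Section IV shows that the de Bruijn network carries a small constant rate at age $O(\log n)$. Thus a sparse network can be better than $K_n$ by a power of $\log n$.

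## II. System Model and Preliminaries

### A. Protocols and Truthful Delivery

A source generates versions as a Poisson process of rate $\lambda_e$, which may depend on $n$. Version $v$ is generated at time $t_v$. The source and the $n$ nodes of a graph $G$ have independent Poisson clocks of rate 1. When a clock rings, its owner may send one packet. A packet from a node goes to a uniformly random neighbor, and a packet from the source goes to a uniformly random node.

A packet consists of an incorruptible header and a state in $\{\mathcal T,\mathcal F\}$. Packets from the source arrive true. Between nodes, the state takes one independent step of the misinformation chain of [5]: $\mathcal T$ stays $\mathcal T$ with a fixed probability $p\in(0,1)$, and $\mathcal F$ is absorbing.

The *schedule* is the record of all generation times, rings, headers, recipients, and random choices of the protocol. It does not include the states. A *protocol* is any rule with the following properties.

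- **(R1)** Each packet belongs to one version, which its header names.
- **(R2)** Whether to send, and with which header, is decided before the recipient is drawn. The decision may use the past schedule of the whole network, but it may not use the states.
- **(R3)** A node may send $\mathcal T$ for version $v$ only if it has received a true copy of $v$.

The rules of [4] and [5] are protocols in this sense. Some condition like (R2) is needed, since otherwise the headers would form a noiseless channel for the content; a related condition appears in [7]. Property (R3) allows *truth to prevail*, meaning that a node combines several copies into one that is true if any of them is.

Call the pair $(v,i)$ *delivered at age $A$* if node $i$ receives a true copy of $v$ by time $t_v+A$. Let $\Delta_A(t)$ count the delivered pairs with $t_v\le t$, and define
$$P(G,A):=\sup_{\text{protocols}}\ \limsup_{t\to\infty}\frac{\mathbb E\,\Delta_A(t)}{\lambda_e t\,n}. \tag{1}$$
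Logarithms are natural unless a base is shown.

### B. Amplifying Trees and the Age Exponent

Let $S$ be a finite rooted tree with $L(S)$ leaves and $I(S)$ internal vertices. A single vertex counts as a leaf. Write $S_u$ for the subtree consisting of $u$ and its descendants, $d_u$ for the number of children of $u$, and $|u|$ for its depth. The *value* of $S$ is
$$\operatorname{val}(S):=\sum_{u\text{ leaf}}p^{|u|}.$$
Suppose each leaf independently holds a true copy with a small probability $x$, and copies are passed upward with truth prevailing. Then the root is true with probability about $\operatorname{val}(S)\,x$.

We call $S$ *amplifying* if $I(S)\ge1$ and $\operatorname{val}(S_u)>1$ for every internal $u$. A large star is an example. Define
$$c(p):=\sup_{S\text{ amplifying}}\frac{I(S)}{L(S)-1},\qquad r(p):=1+\frac1{c(p)}. \tag{2}$$
Since $S$ has $I(S)+L(S)-1$ edges, $r(p)$ is the infimum, over amplifying trees, of the average number of children of an internal vertex.

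**Lemma 1.** *The function $r$ is non-increasing, and*
$$r(p)\ge\max\{1/p,\ 1+\log_2(1/p)\}.$$
*Equality holds at $p=1/m$ and at $p=2^{-1/m}$ for every integer $m\ge2$.*

**Proof:** An amplifying tree stays amplifying when $p$ increases, which gives monotonicity. In an amplifying tree, the values $x_1,\dots,x_d$ at the children of an internal vertex are at least 1. Its value $x=p\sum_b x_b$ therefore satisfies
$$x-1\le pd-1+\sum_b(x_b-1),\qquad x\le p\,2^{d-1}\prod_b x_b .$$
By induction, $\operatorname{val}(S)-1\le p(I+L-1)-I$ and $\operatorname{val}(S)\le 2^{L-1}p^{I}$. Both bounds on $r$ now follow from $\operatorname{val}(S)>1$.

For equality, start with a large star and repeatedly extend it. If $p=1/m$, add a new root whose children are the old root and $m-1$ leaves. This maps the value $x>1$ to $(x+m-1)/m>1$. If $p=2^{-1/m}$, add a new root above the old root and one leaf, followed by $m-1$ new roots with one child each. This maps $x$ to $(x+1)/2>1$, and the intermediate values are larger. The average number of children tends to $m$ in the first case and to $1+1/m$ in the second. ∎

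Our main results are the following two bounds.

**Theorem 1.** *For every $c>c(p)$ there is $C=C(p,c)$ such that for all $n\ge2$, $\lambda_e>0$, and $a\ge2$,*
$$P(K_n,\,a\log n)\le\frac{C\,a^{c}}{\lambda_e\log n}+C\,n^{-1/(C\log a)}. \tag{3}$$

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\lambda_0=\lambda_0(p,\delta)>0$ with the following property. For every $c\in(0,c(p))$ there is $C$ such that, for large $n$,*
$$P(K_n,\,a\log n)\ge1-\delta$$
*whenever $\lambda_e\le\lambda_0$ and $a\ge C\max\{1,(\lambda_e\log n)^{1/c}\}$.*

The protocol behind Theorem 2 is distributed. It uses a common clock and lets truth prevail. Taking $c\to c(p)$ in the two theorems gives the exponent.

**Corollary 1.** *Fix $\delta\in(0,1)$, and suppose that $\lambda_e\le\lambda_0(p,\delta)$ and $\lambda_e\log n\to\infty$. Then*
$$\inf\{A:P(K_n,A)\ge1-\delta\}=(\lambda_e\log n)^{r(p)-1+o(1)}\log n .$$

For example, at a small constant rate the optimal age is $(\log n)^{2+o(1)}$ for $p=1/2$ and $(\log n)^{3+o(1)}$ for $p=1/3$. It is superlogarithmic for every $p<1$.

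## III. Proof of Theorem 1

We follow one version and give each node a *charge* that controls its chance of holding a true copy. Charges add when packets meet and drop by one at each hop, but no packet carries a charge below $c$. The trees in (2) convert charges into probabilities, and an exponential moment limits how quickly charges can accumulate.

Two ingredients have earlier sources. The weights $w_i$ below are the path sums of Evans and Schulman [8]. The recursion that adds its inputs, subtracts one, and truncates is familiar from the Derrida–Retaux model, as is its analysis by exponential moments [9], [10].

**Lemma 2.** *Let $c>c(p)$. There are a constant $\Gamma\ge2$ and a non-decreasing function $f:[0,\infty)\to[1,\infty)$ with $f(0)=1$ such that, for all $x\ge0$ and $y\ge c$,*
$$f(x+y)\ge f(x)+p\,f(y+1), \tag{4}$$
$$f(x)\ge p^{-x},\qquad f(x+1)\le\Gamma f(x). \tag{5}$$

**Proof:** Call a tree *$c$-thin* if $\sum_{u\in U}(d_u-1)\le|U|/c$ for every set $U$ of internal vertices that is closed under taking ancestors. Fix $c'\in(c(p),c)$ and an integer $m$ with $1/c+1/m\le1/c'$.

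*Step 1: every $c'$-thin tree has value at most 1.* Take a counterexample with the fewest vertices. If an internal vertex $u$ had $\operatorname{val}(S_u)\le1$, deleting its proper descendants would preserve thinness and would not lower the value. Hence the tree is amplifying. Taking $U$ to be all internal vertices gives $L-1\le I/c'$, which contradicts $c'>c(p)$.

*Step 2: every $c$-thin tree $S$ satisfies $Z(S):=\sum_{u\in S}p^{|u|}\le mp^{-m}$.* Hang a path of $m$ new vertices below each leaf. The tree remains $c$-thin. Choosing one child of each internal vertex partitions the vertices into downward paths that end at leaves. On each path, attach an extra leaf to every internal vertex whose position from the top is a multiple of $m$.

An ancestor-closed set $U$ meets each path in an initial segment, so it gains at most $|U|/m$ extra children. The new tree is therefore $c'$-thin.

Every original vertex $u$ is followed on its path by at least $m$ vertices. So $u$ or one of the next $m-1$ vertices received an extra leaf, of depth at most $|u|+m$. Each extra leaf arises in this way from at most $m$ vertices. The new tree thus has value at least $p^mZ(S)/m$, and Step 1 gives the claim.

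*Step 3: construction of $f$.* Give a single vertex the charge $g=c$. Give a tree whose root has subtrees $S_1,\dots,S_d$ the charge
$$g(S)=\max\Big\{c,\ \sum_b g(S_b)-1\Big\}.$$
By induction, $g(S)=c+\max_U\sum_{u\in U}(c(d_u-1)-1)$, where $U$ ranges over ancestor-closed sets of internal vertices, including the empty set. Hence $g(S)=c$ exactly when $S$ is $c$-thin.

Let $f_0(x)$ be the supremum of $\sum_b Z(S_b)$ over finite, possibly empty, lists of trees with total charge at most $x$. This function is non-decreasing and superadditive. For $y\ge c$, joining a list of total charge at most $y+1$ under a new root gives a tree of charge at most $y$. Therefore
$$f_0(y)\ge1+p\,f_0(y+1). \tag{6}$$
Step 2 gives $f_0(c)\le mp^{-m}$. By (6) and monotonicity, $f_0$ is finite everywhere.

Set $f(x)=f_0(x)+p^{-x}$. Then (4) follows from superadditivity, (6), and $p^{-x-y}\ge p^{-x}+p^{-y}-1$. For $x\ge c$, (4) gives $f(x+1)\le f(x)/p$. For $x<c$ we have $f(x+1)\le f(c+1)f(x)$. So (5) holds with $\Gamma=\max\{2,1/p,f(c+1)\}$. ∎

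The next lemma shows that a version needs either much time or many packets.

**Lemma 3.** *Let $c,\Gamma$ be as in Lemma 2. Let $z\ge\Gamma$ and $D\ge c$ satisfy $z^{D+1}\le n$. Fix a protocol on $K_n$ and a version $v$. Let $R$ be the fraction of nodes to which $v$ is delivered at age $A$. Let $\mu$ be the number of packets of $v$ sent by nodes during $[t_v,t_v+A]$. Then for all $B,N_0>0$, conditionally on the history up to $t_v$,*
$$\mathbb E\big[R\,\mathbf 1\{\mu\le Bn\}\big]\le2p^{D}\Gamma^{N_0+1}+(3/4)^{N_0}\exp\big(5A/z+2Bz^{c}\big).$$

**Proof:** Measure time from $t_v$. Each node has a weight $w_i$ and a charge $g_i$, both initially zero. When node $j$ receives a packet of $v$, we update them as follows.

- If the sender is the source, add $1$ to $w_j$ and $D$ to $g_j$.
- If the sender is node $i$, add $p\,w_i$ to $w_j$ and $\max\{c,g_i-1\}$ to $g_j$.

By (R2), the mutations are independent of the schedule. By (R3), induction, and a union bound, $w_j$ bounds the probability, given the schedule, that $j$ has received a true copy.

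Let $\Phi=\frac1n\sum_i z^{g_i}\ge1$. Whenever $\Phi>2$, we perform *resets* until $\Phi\le2$. A reset replaces every $g_i$ by $\max\{g_i-1,0\}$. It divides $\Phi-1$ by at least $z\ge2$, and so multiplies $\Phi$ by at most $3/4$. Let $N$ count the resets so far. We claim that at all times
$$w_i\le p^{D}\,\Gamma^{N}f(g_i)\quad\text{for every }i. \tag{7}$$
A packet from node $i$ preserves (7) by (4) with $y=\max\{c,g_i-1\}$, because $y+1\ge g_i$. A packet from the source preserves it because $p\,f(D+1)\ge p^{-D}$. A reset preserves it by (5).

Since $f(x)\le\Gamma^{x+1}\le\Gamma z^{x}$ and $\Phi\le2$, it follows that
$$\frac1n\sum_i w_i\le2p^{D}\Gamma^{N+1}. \tag{8}$$

It remains to bound $N$. Let $\mu(t)$ count the packets of $v$ sent by nodes up to time $t$, and set
$$\Psi(t)=(4/3)^{N}\,\Phi\,\Big(1+\frac{z^c}{n-1}\Big)^{-\mu(t)} .$$
Resets do not increase $\Psi$. Suppose node $i$ sends a packet of $v$. By (R2), its recipient is uniform among the other nodes. In expectation, $\Phi$ is then multiplied by at most
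$$1+\frac{z^{\max\{c,\,g_i-1\}}}{n-1}\le\Big(1+\frac{z^c}{n-1}\Big)\Big(1+\frac{z^{g_i-1}}{n-1}\Big).$$
In $\Psi$, the first factor is cancelled by the increase of $\mu(t)$. Likewise, a packet from the source multiplies $\Psi$ by at most $1+z^D/n$ in expectation. All clocks have rate 1, so the drift of $\Psi$ is at most
$$\Psi\Big(\frac{n\Phi}{(n-1)z}+\frac{z^D}{n}\Big)\le\frac{5\Psi}{z}.$$
Thus $e^{-5t/z}\Psi(t)$ is a nonnegative local supermartingale, and $\mathbb E\Psi(A)\le e^{5A/z}$.

If $N>N_0$ at time $A$ and $\mu\le Bn$, then $\Psi(A)\ge(4/3)^{N_0}e^{-2Bz^c}$. By Markov's inequality, the probability of this event is at most the second term in the lemma. When $N\le N_0$, (8) gives the first term. ∎

**Proof of Theorem 1:** Apply Lemmas 2 and 3 with some $c_1\in(c(p),c)$ in place of $c$. For a large constant $C_1$, take $A=a\log n$ and
$$z=C_1a\log a,\quad D=\frac{\log n}{2\log z},\quad N_0=\frac{D\log(1/p)}{2\log\Gamma},\quad B=\frac{N_0}{32z^{c_1}}.$$
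We have $\log z\le(2+\log_2C_1)\log a$. Hence $C_1$ can be chosen, depending only on $p$ and $c_1$, so that $z\ge\Gamma$ and $5A/z\le N_0/16$.

If $D<\max\{1,c_1\}$, then $\log n=O(\log a)$, and (3) is trivial for large $C$. Otherwise Lemma 3 applies, and its right side is at most
$$\varepsilon:=2\Gamma p^{D/2}+e^{-N_0/8}\le Cn^{-1/(C\log a)} .$$

We finish by counting packets per version, as in [3]. The nodes send at most $n(t+A)$ packets in expectation by time $t+A$. By (R1), the expected number of versions with $t_v\le t$ and $\mu>Bn$ is at most $(t+A)/B$. Summing Lemma 3 over versions gives
$$\frac1n\,\mathbb E\,\Delta_A(t)\le\frac{t+A}{B}+\varepsilon\lambda_e t .$$
Thus $P(K_n,A)\le1/(\lambda_eB)+\varepsilon$. Finally,
$$\frac1B=O\Big(\frac{a^{c_1}(\log a)^{c_1+1}}{\log n}\Big)=O\Big(\frac{a^c}{\log n}\Big).\qquad∎$$

The bound also applies to the general degradation chains of [5], with arbitrary decoding of each version at the nodes. Let $M$ be a Markov chain on finitely many states. Its *contraction coefficient* is
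$$\eta(M)=\sup\frac{D_{\rm KL}(\nu M\,\|\,\nu' M)}{D_{\rm KL}(\nu\,\|\,\nu')},$$
where the supremum is over distributions with a positive, finite denominator.

Give each version a non-constant, finite-valued random content $W_v$, independent of the schedule. The source sends states that are functions of $W_v$ and the past schedule, and each hop between nodes applies $M$. Keep (R1) and (R2). In place of (R3), let the state that a node sends for $v$ be any function of the past schedule and of the states it has received for $v$. Let $Y_{v,i}$ be the list of states that node $i$ receives for $v$ by time $t_v+A$. We write $\mathbb I$ for mutual information and $\mathbb H$ for entropy.

**Corollary 2.** *Suppose $\eta(M)\le p<1$. In (1), count each pair $(v,i)$ with weight $\mathbb I(W_v;Y_{v,i})/\mathbb H(W_v)$, computed given the schedule. Then (3) still holds.*

**Proof:** We use the following result of Polyanskiy and Wu [11, Theorem 5 and (17)]. In a finite Bayesian network with source $W$, keep each other vertex independently, with probability equal to the contraction coefficient of the channel from its parents. Then, for any set $Y$ of vertices, $\mathbb I(W;Y)/\mathbb H(W)$ is at most the probability that a directed path of kept vertices leads from $W$ to $Y$.

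Given the schedule, the received states of version $v$ form such a network. Each packet between nodes has coefficient at most $p$, since its channel is a function followed by $M$. The path probability is therefore at most the probability that $(v,i)$ is delivered in the misinformation model, with the same schedule and with truth prevailing. Now apply Theorem 1. ∎

For instance, a chain that flips a bit with probability $1/4$ has $\eta=1/4$. At a constant version rate, conveying a fixed fraction of the information then requires age at least $(\log n)^{4-o(1)}$.

## IV. Truthful Delivery: Comparison of $K_n$ and the de Bruijn Network

Both protocols in this section work in batches. Suppose a procedure takes $k$ versions from the source and runs for time $\tau$. Suppose also that it gives each node a true copy of each version with probability at least $1-\delta$.

Divide time into frames of length $\tau$. In each frame, run the procedure on the first $k$ versions of the preceding frame, adding dummy versions if necessary. The number $V$ of versions in a frame is Poisson with mean $\lambda_e\tau$, so
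$$\mathbb E\max\{V-k,0\}\le\frac{\mathbb E[V(V-1)]}{k}=\frac{(\lambda_e\tau)^2}{k}.$$
Consequently,
$$P(G,2\tau)\ge1-\delta-\lambda_e\tau/k. \tag{9}$$

### A. The Fully-Connected Network

Fix $c\in(0,c(p))$. Throughout this subsection $k_0\le k\le(\log n)^{2+1/c}$, where $k_0$ is a large constant, and $n$ is large. Put
$$\rho=\frac1{4k},\qquad z=\rho^{-1/(1+c)},\qquad\text{so that}\quad z\rho=z^{-c}.$$

A *team system* consists of disjoint node sets $Q_1,\dots,Q_k$, where each member of $Q_v$ stores a state for version $v$. It has *density* $\sigma$ and *error* $\epsilon$ if every $|Q_v|$ is within a factor $e^{\pm\epsilon}$ of $\sigma n$. It has *quality* $x$ if at least a fraction $x$ of every team stores $\mathcal T$.

When a system *speaks*, its members send their stored states at every ring, and all other nodes are silent. The packet streams for distinct sender–recipient pairs are then independent Poisson processes of rate $1/(n-1)$.

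The basic operation *merges* $d$ systems, not necessarily distinct, with densities $\sigma_1,\dots,\sigma_d$. Given a round length $s\ge1$, set
$$\pi=\prod_{b=1}^d(1-e^{-s\sigma_b}),\qquad\sigma=\min\{\rho,\pi/2\}.$$
Since $2\sigma\le1/(2k)$, there is $q\in[\sigma,2\sigma]$ with $q(1-q)^{k-1}=\sigma$. The merge proceeds as follows.

1. The $d$ systems speak in turn, for time $s$ each.
2. A node that receives version $v$ in all $d$ rounds becomes a *candidate* for $v$ with probability $q/\pi$, using an independent coin.
3. A node that is a candidate for exactly one version joins the new team of that version. It combines the first packet of that version from each round, letting truth prevail.

Membership does not depend on the states, so (R2) holds.

**Lemma 4.** *Let $d$ be fixed. Suppose the inputs have densities $n^{-o(1)}$, error $\epsilon\in[n^{-1/4},n^{-1/8}]$, and qualities $x_b\ge n^{-1/4}$. With probability $1-O(1/n)$, the output has density $\sigma$, error $5d\epsilon$, and quality*
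$$(1-o(1))\Big(1-\prod_b(1-px_b)\Big).$$

**Proof:** The number of packets of $v$ that node $j$ receives in round $b$ is Poisson, with mean within a factor $e^{\pm2\epsilon}$ of $s\sigma_b$. These counts are independent over $(j,v,b)$. The function $\log(1-e^{-x})$ is 1-Lipschitz in $\log x$. So $j$ is a candidate for $v$ with probability $qe^{\pm2d\epsilon}$, independently over $(j,v)$. Since $kq\le1/2$, it joins team $v$ with probability $\sigma e^{\pm4d\epsilon}$.

Given the counts, the first packet of $v$ in round $b$ comes from a uniform member of the speaking team other than $j$, independently over rounds. It arrives true with probability at least $(1-o(1))px_b$. By concavity in $\theta$,
$$1-\prod_b(1-\theta y_b)\ge\theta\Big(1-\prod_b(1-y_b)\Big)\quad\text{for }\theta,y_b\in[0,1]. \tag{10}$$
Hence a joining node stores $\mathcal T$ with probability at least $(1-o(1))(1-\prod_b(1-px_b))$.

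The size of each new team is a sum of independent indicators with mean $n^{1-o(1)}$. Its number of true members is such a sum with mean at least $n^{3/4-o(1)}$. Chernoff bounds with relative deviation $n^{-1/4}/2$, and a union bound over teams, finish the proof. ∎

**Lemma 5.** *For $\delta\in(0,1)$ there are constants $C_*=C_*(p,\delta)$, $C_0=C_0(p,c,\delta)$, and $k_0=k_0(p,c,\delta)$ for which the following holds. In time*
$$\tau=C_*k+C_0\,k^{1/(1+c)}\log n,$$
*a batch of $k$ versions can be spread on $K_n$ so that each node receives a true copy of each version with probability at least $1-\delta$.*

**Proof:** The procedure has three phases: seeding, amplification, and delivery. Spreading in layers and then boosting follows the plan of [7], and restoring a signal by combining copies goes back to von Neumann [12]. We describe amplification first, since it determines how good the seed must be.

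*Amplification.* Let $e(S)=c(L(S)-1)-I(S)$. Since $c<c(p)$, some amplifying tree has $e(S)<0$. Fix one with the fewest vertices. Then $e(S_u)\ge0$ for every non-root vertex $u$.

A *pass* assigns the current system, of density $\rho$, to every leaf of $S$. It then visits the internal vertices from the bottom up. At each one, it merges the systems of the children with round length $z$. The system at the root becomes the current system. A pass takes time $O(z)$.

We check that a pass restores the density $\rho$. Suppose each child $u'$ of $u$ has density $\Omega(\rho z^{-e(S_{u'})})$, as the leaves do. Implied constants here depend only on $S$. All densities are at most $\rho\le1/z$, so the merge at $u$ has
$$\pi=\Omega\Big(\prod_{u'}z^{-c-e(S_{u'})}\Big)=\Omega\big(\rho z^{-e(S_u)}\big).$$
The last equality uses $e(S_u)=\sum_{u'}e(S_{u'})+c(d_u-1)-1$. At a non-root vertex $e(S_u)\ge0$, so $\min\{\rho,\pi/2\}$ obeys the same lower bound and the induction continues. At the root $e(S)<0$, so $\pi/2\ge\rho$ once $k_0$ is large. In particular, all densities are $n^{-o(1)}$.

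By Lemma 4 and (10), a pass multiplies the error by at most a constant $C_S$. It turns quality $x\ge n^{-1/8}$ into $(1-o(1))\phi(x)$. Here $\phi$ is the polynomial obtained by placing $x$ at the leaves and applying $1-\prod_b(1-px_b)$ at the internal vertices. All intermediate qualities are $\Omega(x)$.

We have $\phi(0)=0$ and $\phi'(0)=\operatorname{val}(S)>1$. So there are $\gamma>1$ and $\xi\in(0,1)$ such that a pass turns any quality $x\in[n^{-1/8},\xi]$ into $\gamma x$.

Choose $\beta\in(0,1/8]$ with $\beta\log C_S\le\frac1{10}\log\gamma$. Start from error $n^{-1/4}$ and quality $n^{-\beta}$, and run $\lceil\beta\log n/\log\gamma\rceil$ passes. The error stays below $C_Sn^{-3/20}\le n^{-1/8}$, so Lemma 4 applies throughout. With probability $1-o(1)$, we reach quality $\xi$ in time $O(z\log n)$.

*Seeding.* The source sends the $k$ versions at its first $k$ rings. Except with probability $e^{-\Omega(k)}+k^2/n$, they reach $k$ distinct nodes by time $2k$. These nodes form generation 0.

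Each generation speaks for time $z$. The next generation consists of the nodes that receive exactly one packet in that round, and they store that packet. Let $h$ be the largest integer with $k(2z)^{h+1}\le n$. We claim that, for each $j\le h$, generation $j$ has at most $k(2z)^j$ members and at least $y_j=(pz/6)^j$ true holders of every version.

Assume this for $j<h$. The number of packets in the next round is Poisson with mean at most $zk(2z)^j\le n/2$. It exceeds $k(2z)^{j+1}$ with probability at most $\exp(-zk(2z)^j/3)$.

Each node receives a Poisson number of packets with mean at most 1. So a packet is alone at its recipient with probability at least $1/e$. The number of new true holders of $v$ is therefore a sum of independent indicators with mean at least $pzy_j/3=2y_{j+1}$. It falls below $y_{j+1}$ with probability at most $\exp(-y_{j+1}/4)$.

Since $k=z^{1+c}/4$, all these failure probabilities, summed over $j$ and $v$, total at most $\delta/2$ when $k_0$ and $n$ are large.

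Now take disjoint sets $Q_1,\dots,Q_k$ of size $\lceil\rho n\rceil$, fixed in advance, and let generation $h$ speak for time $z$. A member of $Q_v$ stores $\mathcal T$ if a true copy of $v$ arrives. Otherwise it stores $\mathcal F$, even if no copy arrives. Independently, each member stores $\mathcal T$ with probability at least
$$1-\exp\Big(-\frac{pz(y_h-1)}{n-1}\Big)\ge\frac{2y_h}{n}\ge\frac{(p/12)^h}{2kz^2}\ge2n^{-\beta}.$$
The last step uses $h\le\log n/\log z$ and holds for large $k_0$. By a Chernoff bound, with probability $1-o(1)$ we obtain a system of density $\rho$, error $n^{-1/4}$, and quality $n^{-\beta}$. Seeding takes time $2k+O(z\log n)$.

*Delivery.* Choose a constant $d$ with $(1-p\xi)^d\le1/4$. Merge $d$ copies of the amplified system with round length $k/d$, which takes time $k$. Here $\pi=(1-e^{-1/(4d)})^d$ is a constant. So for large $k_0$ the output has density $\rho$, error $o(1)$, and quality $1/2$, with probability $1-o(1)$.

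Let this system speak for time $C'k$, where $C'=9p^{-1}\log(4/\delta)$. Each node receives a Poisson number of true copies of each version, with mean at least $(1-o(1))C'p/8\ge\log(4/\delta)$. The total failure probability for a given node and version is at most $\delta/2+\delta/4+o(1)$. The lemma follows with $C_*=3+C'$. ∎

**Proof of Theorem 2:** Apply Lemma 5 with $\delta/2$ in place of $\delta$. Set $\lambda_0=\delta/(4C_*)$, which does not depend on $c$, and
$$k=\max\Big\{k_0,\ \big\lceil(4C_0\lambda_e\log n/\delta)^{1+1/c}\big\rceil\Big\}.$$
This $k$ is in the allowed range for large $n$, and
$$\lambda_e\tau/k=C_*\lambda_e+C_0\lambda_e\,k^{-c/(1+c)}\log n\le\delta/2 .$$
By (9), $P(K_n,2\tau)\ge1-\delta$. Since $k^{c/(1+c)}=O(\log n)$, we have
$$\tau=O\big(k^{1/(1+c)}\log n\big)=O\big(\max\{1,(\lambda_e\log n)^{1/c}\}\log n\big).\qquad∎$$

### B. The de Bruijn Network

For $n=2^m$, the de Bruijn network $DB_n$ has node set $\{0,1\}^m$. It joins $x_1\cdots x_m$ to $x_2\cdots x_m0$ and $x_2\cdots x_m1$ by undirected edges, with loops and repeated edges removed. Its maximum degree is at most 4 and its diameter is at most $m$. By [2, Theorem 1], its AoI is $\Theta(\log n)$, the same order as that of $K_n$.

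**Theorem 3.** *For every $\delta\in(0,1)$ there is $C=C(p,\delta)$ such that, for all large $n=2^m$ and all $\lambda_e\le1/C$,*
$$P(DB_n,\,C\log n)\ge1-\delta .$$

**Proof:** Take batches of $k=m$ versions. The source sends each version once, which is complete by time $2m$ with probability $1-o(1)$. The recipients $o_v$ are independent and uniform, and later headers for $v$ include $o_v$.

Say that a node is *at level $j$ for $v$* if its first $m-j$ bits equal the last $m-j$ bits of $o_v$. For a fixed node this has probability $2^{j-m}$. Let $\ell=\lceil3\log_2m\rceil$, and let $C_1$ be a large constant. Nodes let truth prevail and proceed in two stages.

1. For time $C_1m$, a node sends $v$ if $v$ is the only version it has received for which it is at some level below $m-\ell$.
2. For $i=\ell,\dots,1$, there is a round of length $t_i=C_1(m2^{-i/2}+\ell)$. At each ring, a node chooses uniformly among the versions received before the round for which it is at level $m-i$.

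The total time is $\tau=O(m)$.

Fix $v$, its origin $o_v$, and a target node $y$. The successive windows of length $m$ in the concatenation $o_vy$ give nodes $u_0=o_v,u_1,\dots,u_m=y$. Consecutive nodes are adjacent or equal, and $u_j$ is at level $j$ for $v$.

The probability that some $u_j$ with $j<m-\ell$ is at a level below $m-\ell$ for another version is at most $m^22^{-\ell}\le1/m$. Outside this event, in the first stage each such $u_j$ passes on a true copy at rate at least $p/4$ once it holds one. By Markov's inequality, the first stage fails to bring a true copy to $u_{m-\ell}$ with probability at most $4/(pC_1)$.

Let $N_i$ be the number of versions for which $u_{m-i}$ is at level $m-i$, so that $\mathbb EN_i\le1+m2^{-i}$. Suppose $u_{m-i}$ begins round $i$ with a true copy. It then fails to pass one to $u_{m-i+1}$ with conditional probability at most $e^{-pt_i/(4N_i)}\le4N_i/(pt_i)$. The second stage therefore fails with probability at most
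$$\frac4{pC_1}\sum_{i=1}^{\ell}\Big(\frac1\ell+2^{-i/2}\Big)\le\frac{14}{pC_1}.$$
Choose $C_1$ so that the total failure probability is at most $\delta/2$, and apply (9). ∎

## V. Remarks

The quantity $P(G,A)$ counts every version, whereas [5] measures the truthfulness of the one packet that a node currently holds. If versions may be skipped, the source can thin its stream to rate $1/\log n$, and Theorem 2 then gives truthful updates of logarithmic age. Theorem 1 shows that this sacrifice is necessary. For $\lambda_e\le1$, an average node of $K_n$ receives only $O(1/\log n)$ distinct versions per unit time truthfully at age $O(\log n)$.

It is conjectured in [5] that the AoI of a network governs its rate of degradation. That conjecture concerns one forwarding rule, and we do not address it. Its analogue for optimized protocols and the measure (1) fails. The networks $K_n$ and $DB_n$ have the same order of AoI, yet at a small constant rate and age $C\log n$ their delivered fractions are $O(1/\log n)$ and at least $1-\delta$, respectively. The protocol on $DB_n$ works by repeating a packet over the same link, which a node of $K_n$ almost never gets to do.

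Our lower bound uses both (R1) and (R2). We do not know whether it survives coding across versions, or how it changes when the sender learns the recipient before choosing a version. It also remains open to evaluate $r(p)$ between the points given in Lemma 1, and to find the exact exponent for chains other than the misinformation chain.

## References

[1] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021.

[2] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. *IEEE Trans. Inf. Theory*, 71(11):9019–9027, 2025. arXiv:2409.12710.

[3] S. Sanghavi, B. Hajek, and L. Massoulié. Gossiping with multiple messages. *IEEE Trans. Inf. Theory*, 2007. arXiv:cs/0612118.

[4] P. Kaswan and S. Ulukus. Information mutation and spread of misinformation in timely gossip networks. In *IEEE Globecom*, 2023. arXiv:2305.04913.

[5] T. J. Maranzatto, A. Srivastava, and S. Ulukus. Information degradation and misinformation in gossip networks. arXiv:2501.13086, 2025.

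[6] E. Tekez, M. Bastopcu, and S. Gezici. Characterizing information accuracy in timeliness-based gossip networks. arXiv:2603.02197, 2026.

[7] O. Feinerman, B. Haeupler, and A. Korman. Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication. In *ACM PODC*, 2014. arXiv:1311.3425.

[8] W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 45(7), 1999.

[9] P. Collet, J.-P. Eckmann, V. Glaser, and A. Martin. Study of the iterations of a mapping associated to a spin glass model. *Commun. Math. Phys.*, 94, 1984.

[10] B. Derrida and M. Retaux. The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.*, 156, 2014.

[11] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017. arXiv:1508.06025.

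[12] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.
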